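# The query cost of community detection in heterogeneous large networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much of a heterogeneous network must be read before its communities can be detected? We answer this question, up to a factor $n^{o(1)}$ and against all adaptive algorithms, for the sparse degree-corrected block model. The number of classes is arbitrary, and so, essentially, is the sequence of vertex weights, provided it has a bounded moment of some order above two. Let $d$ be the branching number and $\theta$ the class contrast, with $d\theta^2>1$. If $d\theta^4<1$, the cost is $n/m_\rho^{1/(\rho-2)}$, where $m_\rho$ is the moment of the weights of order $\rho=\log\theta^4/\log(d\theta^4)$. If $d\theta^4\ge1$, it is set by the largest hub one can afford to find. For a power law of tail index $\gamma>2$, polynomially sublinear detection is possible exactly when $d^{\gamma/(\gamma-1)}\theta^4>1$. For two symmetric classes, the same condition governs sublinear recovery. The optimal algorithm contracts balls around hubs and applies a degree-normalized spectral test. The lower bound rests on a second moment inequality that survives adaptivity.

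## 1. Introduction and Motivations

The degree-corrected stochastic block model (DCSBM) [2] describes networks whose vertices differ both in community and in propensity to form edges. Tiomoko Ali and Couillet [1] showed that, in its dense version, the degree distribution dictates how a spectral method should be normalized. They closed with two directions: to pass to sparse graphs, and to understand the trade-off between cost and performance when only a well-chosen part of the graph is processed. We take these together. Given the degree profile of a sparse network, which part of it should be read, and how large must that part be?

When the whole graph is available, heterogeneity enters the Kesten–Stigum condition $d\theta^2>1$ through one number, the second moment $d$ of the weights [3, 4]. A vanishing fraction of hubs that contributes little to $d$ does not move this condition. We shall see that such hubs can nevertheless determine the cost of detection.

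Sublinear algorithms for clustering have mostly been studied on bounded-degree graphs. They descend from the collision tests of Goldreich and Ron [5], and use $n^{1/2+O(\varepsilon)}$ queries when clusters have outer conductance $\varepsilon$ [6–9]. Chiplunkar et al. [7] proved a lower bound $n^{1/2+\Omega(\varepsilon)}$, tight up to the constant in front of $\varepsilon$. In a bounded-degree model with noisy labels, Wan and Xu [10] recently gave a sublinear algorithm under the analogue of $d\theta^4>1$. The adaptive sampling results of [11, 12] concern the recovery of almost all or all labels. We know of no previous determination of the query exponent for heterogeneous block models.

Our main findings are the following.

- We determine the cost of detection as a function of the weight sequence (Theorem 2). The lower bound allows unlimited computation and knowledge of the weights.
- For weak communities ($d\theta^4<1$), a single moment of the weights decides the cost. Its order runs from $2$ to $\infty$ as the contrast grows.
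- For power laws we obtain the full phase diagram (Corollary 1). Its sublinear region extends towards the Kesten–Stigum threshold as $\gamma\downarrow2$.
- A free directory of the hubs never lowers the exponent when $d\theta^4<1$. For power laws it always does when $d\theta^4>1$.
- In power-law graphs with two symmetric classes, deciding whether two random vertices share a class becomes possible at sublinear cost exactly when detection does (Theorem 3).

Several ingredients have antecedents. The bias of a ball is the Kesten–Stigum statistic [14]. Testing an eigenvalue of a table of collisions is the approach of [7], and we regularize degrees as in [15]. Paying a polylogarithmic factor per edge for adaptivity is suggested by Fourier growth bounds for decision trees [16]. We obtain it by self-normalization, in the spirit of [17]. The comparison with percolation recalls the non-adaptive bounds of [18].

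*Notations:* "whp" means with probability tending to one. The letters $C,c$ without indices denote positive constants that may change from line to line. For a vertex set $U$, $q(U)=\sum_{v\in U}q_v$. The $i$th singular value is $\sigma_i$.

## 2. Preliminaries

The vertices $1,\dots,n$ have deterministic weights $q_1\ge\dots\ge q_n$ and independent labels $g_v\in\{1,\dots,K\}$ of law $\mathbf c$. Put
$$p_{uv}=\frac{q_uq_v}{n},\qquad m_p=\frac1n\sum_v q_v^p .$$
Under $\mathbb P$, given the labels, the edge indicators $A_{uv}$ are independent with means $p_{uv}C_{g_ug_v}$. Under the null law $\mathbb P_0$ they have means $p_{uv}$ and are independent of the labels.

**Assumption 1.**

1. $K$, $\mathbf c>0$ and the symmetric nonnegative matrix $\mathbf C$ are fixed, and $\mathbf{Cc}=\mathbf 1$.
2. $q_n\ge c$, $m_2\to d$, and $m_{2+\eta}=O(1)$ for some $\eta>0$.
3. The largest weight is not isolated: $q_j\ge q_1n^{-o(1)}$ whenever $j=n^{o(1)}$.

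Item 1 says that expected degrees carry no class information. Item 3 is used only for upper bounds.

Write $C_{ab}=\sum_{l=0}^{K-1}\theta_l\varphi_l(a)\varphi_l(b)$, with the $\varphi_l$ orthonormal in $L^2(\mathbf c)$, $\varphi_0=1$ and $\theta_0=1$. Let $\theta=\max_{l\ge1}|\theta_l|$. We assume $\theta<1$ and $d\theta^2>1$, and set
$$\beta=\frac{\log(d\theta^2)}{\log d}\in(0,1).$$
Thus $\beta<\frac12$ means $d\theta^4<1$.

To *read* a vertex is to obtain its adjacency list. Every algorithm starts with two distinct uniformly random vertices $o_1,o_2$ and may be randomized. We consider two kinds of access.

- A **crawler** reads, at unit cost, either a vertex it has already seen or a uniformly random vertex. This is the jump-and-crawl model of [13]. When vertex names are randomly permuted, it simulates the usual degree, neighbour and pair queries.
- An algorithm with a **directory** reads any vertex $v$, chosen by its rank, at cost $q_v$.

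Reading $u$ amounts to testing, one at a time, all untested pairs $\{u,v\}$. A test has one of three outcomes:

- a *tree edge*, if $A_{uv}=1$ and $v$ was unseen, in which case $v$ becomes a child of $u$;
- a *collision*, if $A_{uv}=1$ and $v$ was already seen;
- a *blank*, if $A_{uv}=0$.

The tree edges form a forest. Its roots are $o_1$, $o_2$ and the vertices read without having been seen before.

Let $\mathbf M=\mathbf C-\mathbf 1\mathbf 1^{\sf T}$, and $M_e=M_{g_ug_v}$ for $e=\{u,v\}$. The likelihood ratio of the answers, given the labels, is
$$\ell(g)=\prod_{e\text{ tested}}(1+Y_eM_e),\qquad Y_e=\frac{A_e-p_e}{1-p_e}.$$
Let $E_v$ average over $g_v$, and put $\Pi_B=\prod_{v\in B}(I-E_v)\prod_{v\notin B}E_v$ and $\ell_B=\Pi_B\ell$. In particular $\ell_\emptyset$ is the likelihood ratio of the answers. Norms of these functions are taken in $L^2(\mathbf c^{\otimes n})$.

Fix $w_0\in(\theta^2,1)$ and $\Lambda=\log^6n$. Give each tested pair the weight
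$$\omega(e)=\begin{cases}w_0&\text{tree edge},\\ \Lambda&\text{collision},\\ \Lambda^2p_e&\text{blank with both ends currently seen},\\ \Lambda p_e&\text{other blank.}\end{cases}$$
Let $\Omega_B$ be the sum of $\omega(F)=\prod_{e\in F}\omega(e)$ over all sets $F$ of tested pairs that touch every vertex of $B$ and have no leaf outside $B$. Finally, put $\mu=\max|M_{ab}|$ and $\Gamma=4\mu^2/\theta^2$.

**Theorem 1 (Adaptive second moment bound).** For any algorithm, whp under $\mathbb P_0$, at all times and for all $B$,
$$\|\ell_B\|^2\le(1+o(1))\,\Gamma^{|B|}\,\Omega_B .$$

Adaptivity thus costs a polylogarithmic factor on each non-tree pair and almost nothing on tree edges. The distinction is essential, since the relevant cycles contain order $\log n$ tree edges.

## 3. Main Results

### 3.1 The cost of detection

If $\beta<\frac12$, define for both kinds of access
$$N^*=\frac{n}{m_\rho^{1/(\rho-2)}},\qquad \rho=\frac{2-2\beta}{1-2\beta}=\frac{\log\theta^4}{\log(d\theta^4)} .\tag{1}$$
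If $\beta\ge\frac12$, define
$$N^*=\min_{i}\Big[\frac{n}{iq_i}+q_i\Big(\frac{\sqrt n}{q_i}\Big)^{1/\beta}\Big]\ \ \text{(crawler)},\qquad N^*=q_1\Big(\frac{\sqrt n}{q_1}\Big)^{1/\beta}\ \ \text{(directory)}.\tag{2}$$
In all cases $N^*=O(n)$.

**Theorem 2 (Cost of detection).** Let Assumption 1 hold and fix $\varepsilon>0$.

(a) For any algorithm of cost at most $n^{-\varepsilon}N^*$, the laws of (answers, $g_{o_1},g_{o_2}$) under $\mathbb P$ and $\mathbb P_0$ are at total variation distance $o(1)$. This holds even if the algorithm is told the rank and weight of every vertex it sees.

(b) If $n^{\varepsilon}N^*\le n$, Algorithm 1 with suitable parameters distinguishes $\mathbb P$ from $\mathbb P_0$ with error probabilities $o(1)$, at cost at most $n^{\varepsilon}N^*$. This holds even if each list is charged its length.

**Algorithm 1** (parameters: number of seeds $j$, seed weight $x$, radius $r$).

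1. Put each vertex in a reserve $R$ with probability $1/\log n$, tossing coins on demand. For $v\notin R$, let $\hat q_v$ be its number of neighbours in $R$. Call $v$ *light* if $\hat q_v\le\log^2n$.
2. Find $j$ seeds outside $R$ of weight about $x$. A crawler does so by reading a random set $R_0$ and keeping neighbours whose $\hat q_v$ has the right size. The *pool* consists of the light non-seeds that are neither in $R_0$ nor adjacent to it.
3. Set $S_v(0)=\{v\}$ for each seed $v$. For $t<r$, a pool vertex with exactly one edge to $\bigcup_vS_v(t)$ joins the corresponding $S_v(t+1)$. Every pool vertex with at least one such edge leaves the pool.
4. Split the seeds into halves $\mathcal I,\mathcal J$. For $u\in\mathcal I$ and $v\in\mathcal J$, let $E_{uv}$ count the edges between $S_u(r)$ and $S_v(r)$.
5. Put $\tau=jx^2d^{2r}/n$, $\mathbf D=\operatorname{diag}(\mathbf{E1})+\tau\mathbf I$ and $\mathbf D'=\operatorname{diag}(\mathbf E^{\sf T}\mathbf 1)+\tau\mathbf I$. Declare communities if $\mathbf L=\mathbf D^{-1/2}\mathbf E\mathbf D'^{-1/2}$ satisfies $\sigma_2(\mathbf L)>\tau^{-1/2}\log n$.

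The crawler never observes a weight.

**Remark 1 (Origin of the formulas).** The table $\mathbf E$ is a DCSBM on the contracted balls, with large mean degree $\tau$ and small contrast $\theta^{2r}$. It resembles the dense model of [1], and its spike is visible when $\tau\theta^{4r}\gg1$. Reaching this point costs
$$jxd^r\approx jx\Big(\frac n{jx^2}\Big)^{1/(2\beta)}.\tag{3}$$
For $\beta>\frac12$ it pays to grow a few large balls. For $\beta<\frac12$ it pays to use every hub of a given size, and the best size is the one that dominates $m_\rho$. Theorem 2(a) says that no other strategy does better.

**Remark 2 (Moment criterion).** When $d\theta^4<1$, detection with $n^{1-c}$ queries is possible for some $c>0$ if and only if $m_\rho$ grows polynomially. Bounded weights then require $n^{1-o(1)}$ queries.

### 3.2 Application 1: Power laws

Let $q_v=q_n(n/v)^{1/\gamma}$, with $q_n$ constant and $\gamma>2$. Then $m_\rho=n^{(\rho/\gamma-1)_++o(1)}$ and $n/(iq_i)\asymp q_i^{\gamma-1}$. Substituting in (1) and (2) gives the following.

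**Corollary 1 (Phase diagram).** Put $\beta_c=\frac{\gamma-2}{2(\gamma-1)}$. Then $\log N^*/\log n$ converges to:

| Range | Crawler | Directory |
|---|---|---|
| $\beta\le\beta_c$ | $1$ | $1$ |
| $\beta_c\le\beta\le\frac12$ | $\frac1\gamma+\frac{\gamma-2}{2\gamma\beta}$ | $\frac1\gamma+\frac{\gamma-2}{2\gamma\beta}$ |
| $\beta\ge\frac12$ | $\frac{\gamma-1}{2+2\beta(\gamma-2)}$ | $\frac1\gamma+\frac{\gamma-2}{2\gamma\beta}$ |

The exponent is below one exactly when $d^{\gamma/(\gamma-1)}\theta^4>1$.

For example, take $d=16$ and $\theta=0.4$. With bounded weights, $n^{1-o(1)}$ queries are needed. With $\gamma=2.5$ and the same $d$ and $\theta$, $n^{0.70}$ queries suffice.

### 3.3 Application 2: Recovery

**Theorem 3 (Threshold for sublinear recovery).** Take the weights of Section 3.2, uniform labels in $\{\pm1\}$ and $C_{ab}=1+\theta ab$. The following are equivalent.

1. $d^{\gamma/(\gamma-1)}\theta^4>1$.
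2. For some $\delta>0$ and all large $n$, a crawler of cost $n^{1-\delta}$ decides whether $g_{o_1}=g_{o_2}$ correctly with probability at least $\frac12+\delta$.

## 4. Concluding Remarks

Two networks with the same Kesten–Stigum ratio can have polynomially different detection costs. Hubs serve as centres: a ball grown from a vertex of weight $x$ reaches a given volume $\log_dx$ generations earlier, and keeps correspondingly more of its class bias.

Three questions remain open. Theorem 3 locates the threshold for recovery but not its exponent, which we expect to exceed that of detection. Weights of infinite variance fall outside Assumption 1. Finally, when $N^*\asymp n$ we prove a lower bound $n^{1-o(1)}$, not a linear one.

## 5. Proofs

### Preliminaries

Assumption 1 gives $q_1^2\le n^{1-c}$, so $\max p_e\le n^{-c}$. Lemmas A1–A3 are in the Appendix. In Sections 5.1–5.3, all probabilities are under $\mathbb P_0$.

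### 5.1 Proof of Theorem 1

Let $k=\log^2n$ and $z_B=\|\ell_B\|/(\Gamma^{|B|}\Omega_B)^{1/2}$, with $0/0=0$. The recursions below show inductively that $\Omega_B=0$ forces $\ell_B=0$. Creating a root can only increase the weights, and hence decrease $z_B$.

Consider the next test $e=\{u,v\}$, where $u$ is being read. Primes denote values after the test. Write $Y=Y_e$ and $s^2=\mathbb E_0Y^2=p_e/(1-p_e)$. Fix $B$, and let $z^*$ be the largest $z_{\tilde B}$ among the four sets $\tilde B$ that agree with $B$ outside $e$. We claim that, given the past,
$$\mathbb E_0\,(z_B')^k\le z_B^k+n^{-3}(z^*)^k.\tag{4}$$

We have $\ell'_B=\ell_B+Yb$, where $b=\sum_{\tilde B}\Pi_B(M_e\ell_{\tilde B})$. Multiplication by $M_e$ commutes with averaging outside $e$, and $E_uM_e=E_vM_e=0$. So the only contributing sets agree with $B$ outside $e$ and satisfy $e\subset B\cup\tilde B$. Call them *admissible*, and let $\Omega^*$ be the largest $\Omega_{\tilde B}$ among them. Then
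$$\|b\|\le\zeta\,(\Gamma^{|B|}\Omega^*)^{1/2},\qquad \zeta=4\mu\Gamma z^*.$$

If $F$ is counted in $\Omega_{\tilde B}$ for an admissible $\tilde B$, then $F\cup\{e\}$ is counted in $\Omega'_B$. With $\Lambda_1=w_0\Lambda/2$, this gives
$$\Omega_B'\ge\Omega_B+\Lambda_1(Y^2+s^2)\,\Omega^*\tag{5}$$
for blanks and collisions. It also gives (5) for a tree edge with $v\notin B$. Indeed, every admissible set then contains $v$, so $F$ contains a blank at $v$, whose weight is multiplied by $\Lambda$ when $v$ is seen.

*The exceptional outcome* is a tree edge with $v\in B$. Here the same inflation gives $\Omega'_B\ge\Lambda\Omega_B$, and $\Omega'_B\ge w_0\Lambda\Omega_{\tilde B}$ for admissible $\tilde B\ni v$. The corresponding terms of $\ell'_B$ contribute $O(\Lambda^{-1/2})z^*$ to $z'_B$. For admissible $\tilde B\not\ni v$ we use $\Omega'_B\ge w_0\Omega_{\tilde B}$.

- If $u\notin B$, there is one such set. It has size $|B|$, and its term is $E_u[M_e\ell_{\tilde B}]$, of norm at most $\theta\|\ell_{\tilde B}\|$.
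- If $u\in B$, there are two such sets, both smaller than $B$. Each contributes at most $\mu z^*/\sqrt{w_0\Gamma}=\theta z^*/(2\sqrt{w_0})$.

Hence $z_B'\le(\theta/\sqrt{w_0}+o(1))z^*$, and $(z'_B)^k\le n^{-3}(z^*)^k$ in this outcome.

*Suppose $z_B\le2k\zeta/\sqrt{\Lambda_1}$.* Any outcome satisfying (5) gives $z'_B\le z_B+\zeta/\sqrt{\Lambda_1}=O(z^*/\log n)$. So (4) holds.

*Suppose $z_B>2k\zeta/\sqrt{\Lambda_1}$.* With $\kappa=\|b\|/\|\ell_B\|$, inequality (5) implies
$$\Omega'_B/\Omega_B\ge1+4k^2\kappa^2(Y^2+s^2).$$
If neither outcome is exceptional, Lemma A1 gives $\mathbb E_0(z'_B)^k\le z_B^k$. Otherwise the remaining outcome is a blank, with $|Y|=s^2$. By Cauchy–Schwarz,
$$\Big(\frac{z'_B}{z_B}\Big)^k\le\frac{(1+\kappa s^2)^k}{(1+4k^2\kappa^2s^2)^{k/2}}\le\Big(1+\frac{s^2}{4k^2}\Big)^{k/2}\le\frac1{1-p_e}.$$
The blank has probability $1-p_e$, so (4) holds again.

Summing (4), the expectation of $\Phi=\sum_Bz_B^k$ grows by a factor at most $1+4n^{-3}$ per test. Initially $\Phi=1$, and there are fewer than $n^2$ tests. By the maximal inequality for supermartingales, whp $\Phi\le n$ throughout. Thus $z_B\le n^{1/k}=1+o(1)$. ∎

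### 5.2 A criterion for indistinguishability

Let $H$ be the graph of edges found, on the set of seen vertices, and let $V$ be the total weight of its vertices. Let $V(u)$ be the seen weight just after $u$ has been read, with $V(u)=V$ if $u$ is never read. Let $\mathcal D_r(v)$ be the set of descendants of $v$ exactly $r$ generations below it, and $Z_r(v)=q(\mathcal D_r(v))$.

**Proposition 1.** Fix $w\in(\theta^2,1)$ and $\delta>0$. Suppose that whp, for all $v$ and $r\ge0$,
$$\text{(H1) } V\le n^{1-\delta},\qquad\text{(H2) } w^{2r}\sum_uZ_r(u)^2\le n^{1-\delta},\qquad\text{(H3) } w^{2r}\sum_{u\in\mathcal D_r(v)}q_uV(u)\le n.$$
Then the conclusion of Theorem 2(a) holds.

*Proof.* Fix $\theta^2<w_0<w_1<w_2<w$.

**Step 1: collisions are rare along paths.** Let $X_{h,j}$ be the sum, over directed paths of $H$ with $h$ edges of which $j$ are collisions, of the product of the two end weights. Splitting the weights at $n^{\delta/2}$ and using (H1) gives $X_{0,0}\le n^{1-\delta'}$ for some $\delta'>0$.

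The last tested edge of a path is either a collision or a tree edge at one of its ends. So the compensator of $X_{h,j}$, in the sense of Lemma A2, is at most
$$CX_{h-1,j}+\frac1n\sum_{\substack{h_1+h_2=h-1\\ j_1+j_2=j-1}}X_{h_1,j_1}X_{h_2,j_2}.$$
Let $h_0=\lceil(\log\log n)^2\rceil$. Induction and Lemma A2(i) give
$$X_{h,j}\le(\log n)^{2h}\,n^{1-\delta'(j+1)}\qquad(h\le h_0),$$
with total failure probability $O(h_0^4/\log^2n)$. For $j\ge1/\delta'$ this bound tends to zero, so there is no such path. Cutting longer paths into pieces, we find a constant $C_0$ such that whp
$$\text{every path of $H$ with $t$ tree edges has at most $C_0(1+t/h_0)$ collisions.}\tag{6}$$
Note that $(\log n)^{C/h_0}\to1$.

**Step 2: from subgraphs to cycles.** Let $\Omega$ be the sum of $\omega(F)$ over all $F$ with no leaf outside $\{o_1,o_2\}$. Identify these two roots into one vertex $o$. The tree edges still form a forest.

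Let $F$ have no leaf other than $o$, and let $j(F)$ be its cyclomatic number. Cutting $F$ at $o$ and at its vertices of degree at least three leaves at most $3j(F)$ segments, each a path or a cycle. After deleting the blanks, these split into at most $6j(F)+\#\text{blanks}$ paths of $H$. By (6),
$$\omega(F)\le\Lambda^{6C_0j(F)}\,\omega'(F),$$
where $\omega'$ equals $w_1$ on tree edges, $1$ on collisions and $\Lambda^{C_0+2}p_e\le1$ on blanks.

Keep each tested pair independently with probability $\omega'(e)$, obtaining a graph $O$. Every $F\subset O$ with no leaf other than $o$ is a union of segments of the largest such subgraph. There are therefore at most $8^{j(O)}$ of them, and
$$\Omega\le\mathbb E_O\,\Xi^{j(O)},\qquad\Xi=8\Lambda^{6C_0}.$$

Choose a spanning forest of $O$ containing all its tree edges. The other $j(O)$ pairs are non-tree pairs. The sum modulo two of their fundamental cycles contains all of them, and is an edge-disjoint union of cycles. Summing over all families of edge-disjoint cycles yields
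$$\Omega\le e^{\Sigma},\qquad \Sigma=\sum_{\mathcal C}\omega''(\mathcal C).\tag{7}$$
Here $\omega''=\omega'$ on tree edges and $\omega''=\Xi\omega'$ elsewhere. In the original graph, $\mathcal C$ ranges over the cycles and the $o_1$–$o_2$ paths made of tested pairs.

**Step 3: path sums.** Let $W_{uv}$ be the sum of $\omega''$ over paths from $u$ to $v$ in $H$, including trivial paths. By (6), a path with $t$ tree edges and $j$ collisions has weight at most $n^{o(1)}w_2^t(\log n)^{-2j}$.

Put $(\mathbf P_r)_{uv}=1\{u\in\mathcal D_r(v)\}$ and $\mathbf P=\sum_rw_2^r\mathbf P_r$. Let $\mathbf K$ be the adjacency matrix of the collisions. A forest path of length $t$ from $u$ to $v$ satisfies $w_2^t\le(\mathbf{PP}^{\sf T})_{uv}$. Hence, entrywise,
$$\mathbf W\le n^{o(1)}\,\mathbf P\sum_{j\ge0}\Big(\frac{\mathbf P^{\sf T}\mathbf{KP}}{\log^2n}\Big)^j\,\mathbf P^{\sf T}.$$

Let $\nu_u$ be the number of collisions at $u$, and $\mathbf N=\operatorname{diag}(\nu_u)$, so that $-\mathbf N\preceq\mathbf K\preceq\mathbf N$. All tests at $u$ are over once $u$ has been read. So by (H3), the compensator of $\sum_{u\in\mathcal D_r(v)}\nu_u$ is at most $w^{-2r}$. The columns of $\mathbf P_r$ have disjoint supports, and Lemma A2(ii) gives, whp for all $r$,
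$$\|\mathbf N^{1/2}\mathbf P_r\|^2=\max_v\sum_{u\in\mathcal D_r(v)}\nu_u\le2w^{-2r}+C\log n.$$
Since $w_2<w$, it follows that $\|\mathbf P^{\sf T}\mathbf{KP}\|\le C\log n$. The series above therefore has norm at most $2$.

Let $\mathbf q$ be the weight vector of the seen vertices. By (H2), $\|\mathbf P^{\sf T}\mathbf q\|^2\le Cn^{1-\delta}$. The row of $\mathbf P$ at a root has norm one. Thus
$$\chi:=\mathbf q^{\sf T}\mathbf{Wq}\le n^{1-\delta+o(1)},\qquad f_i:=(\mathbf{Wq})_{o_i}\le n^{(1-\delta)/2+o(1)}.\tag{8}$$

**Step 4: cycles.** A term of $\Sigma$ containing blanks alternates between paths of $H$ and *links*. A link is one blank between seen vertices, or two blanks through an unseen vertex. The links from $u$ to $v$ have total weight at most $n^{o(1)}q_uq_v/n$. These terms therefore sum to at most
$$n^{o(1)}\,\frac{\chi+f_1f_2}{n}\sum_{j\ge0}\Big(\frac{n^{o(1)}\chi}{n}\Big)^j=o(1).$$

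In a term without blanks, the last tested edge is a collision. A collision $\{u,v\}$ adds at most $\Xi(W_{uv}+W_{o_1u}W_{vo_2}+W_{o_1v}W_{uo_2})$ to their sum. Path sums increase with time, so the compensator is at most $\Xi(\chi+f_1f_2)/n$. By (8) and Lemma A2(i), $\Sigma\to0$ in probability. By (7), $\Omega\to1$.

**Step 5: conclusion.** Theorem 1 now gives, whp, $\ell_\emptyset\le1+o(1)$ at all times, and $\|\ell_B\|=o(1)$ for nonempty $B\subset\{o_1,o_2\}$.

The martingale $\ell_\emptyset$ has mean one, and each test multiplies it by at most $1+\mu$. Stop it when it first exceeds $1+\kappa$, which whp never happens. The stopped value $\bar\ell$ is bounded, so
$$\mathbb E_0(1-\bar\ell)_+=\mathbb E_0(\bar\ell-1)_+\le\kappa+o(1).$$
As $\kappa>0$ is arbitrary, $\ell_\emptyset\to1$ in probability. So the density $\sum_{B\subset\{o_1,o_2\}}\ell_B$ of (answers, $g_{o_1},g_{o_2}$) tends to one in probability. Scheffé's lemma concludes. ∎

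### 5.3 Proof of Theorem 2(a)

We may take $\varepsilon$ small and the cost equal to $N=n^{-\varepsilon}N^*$.

**What a crawler sees.** Let $Q$ be the total weight of the vertices it reads. Random vertices contribute $O(N)$ to $\mathbb E_0Q$, and vertices of weight at most $L$ contribute at most $LN$. The weight of heavier vertices seen through edges has compensator at most $CL^{-\eta}Q$. Taking $L$ large gives $\mathbb E_0Q\le CN$. Consequently
$$\mathbb P_0(\text{a vertex of weight}>x\text{ is seen})\le\frac{CN}n\sum_{q_v>x}q_v.\tag{9}$$
For either kind of access, the weight seen through edges has compensator at most $CQ$. So $V\le Nn^{o(1)}$ whp.

Choose $w>\theta^2$ and $\bar d>d$ close to $\theta^2$ and $d$. Define $\bar\beta>\beta$ by $w=\bar d^{\,\bar\beta-1}$.

**Case $\beta\ge\frac12$.** With a directory, put $x=q_1$. For a crawler, define $x$ by $x(\sqrt n/x)^{1/\beta}=Nn^{\varepsilon/2}$. Every $i$ with $q_i>x$ then satisfies $n/(iq_i)\ge N^*/2$, by (2). So $\sum_{q_i>x}q_i\le Cn\log n/N^*$, and by (9) whp no such vertex is seen.

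In both situations $N^\beta x^{1-\beta}\le n^{1/2-\varepsilon\beta/2}$, and Lemma A3 gives $Z_r(v)\le C\bar d^{\,r}x\log n$. Interpolating with $Z_r(v)\le V$,
$$w^{2r}Z_r(v)\,V\le V^{2\bar\beta}(Cx\log n)^{2-2\bar\beta}\le n^{1-\delta}$$
for some $\delta>0$, provided $\bar\beta$ is close enough to $\beta$. Since $\sum_vZ_r(v)\le V$, conditions (H1)–(H3) follow.

**Case $\beta<\frac12$.** Now (H3) can fail, because a hub that is read late accumulates many collisions. We repair this by exploring the surroundings of the hubs before the algorithm starts. Extra queries can only increase the total variation distance.

*A tail bound.* Take $\bar\beta<\frac12$ and $\bar\rho=(2-2\bar\beta)/(1-2\bar\beta)$, so that $\bar d^{\,\bar\rho}w^{2(\bar\rho-1)}=1$. For a set $X$ of $j$ vertices, apply Lemma A3 with $U=X\cup\{1,\dots,j\}$ and $x=q_j$. The sets $\mathcal D_r(v)$ are disjoint, so Hölder's inequality gives
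$$\sum_{v\in X}Z_r(v)\le C\bar d^{\,r}\log n\sum_{i\le j}q_i\le C\bar d^{\,r}\log n\;j^{1-1/\bar\rho}(nm_{\bar\rho})^{1/\bar\rho}.$$
Take $X=\{v:w^{2r}Z_r(v)>\lambda\}$ and call the left side $T_r(\lambda)$. Then $j\le w^{2r}T_r(\lambda)/\lambda$, and so
$$\lambda T_r(\lambda)\le n^{1+o(1)}m_{\bar\rho}\lambda^{2-\bar\rho}.$$
Put $\lambda_0=n^{1+\varepsilon/2}/N^*$, so that $m_\rho\lambda_0^{2-\rho}=n^{-\varepsilon(\rho-2)/2}$. If $\bar\rho$ is close enough to $\rho$, there is a small $\delta\in(0,\varepsilon/4)$ such that whp, for every exploration forest,
$$T_r(\lambda)\le n^{1-2\delta}/\lambda\qquad(r\ge0,\ \lambda\ge\lambda_0).\tag{10}$$
Also $T_r(\lambda_0)=0$ for $r>C\log n$.

*The preamble.* Let $\lambda_s=2^s\lambda_0$, and let $S\ge0$ be minimal with $\lambda_S\ge q_1$. Run stages $s=S,\dots,0$. In stage $s$, keep reading any unread vertex that has weight above $\lambda_s$, or that currently lies in some $\mathcal D_r(v)$ with $w^{2r}Z_r(v)>\lambda_s$. Stage $S$ reads nothing. After stage $0$, run the given algorithm.

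The weight read by the end of stage $s$ is at most $\sum_rT_r(\lambda_s)$. By (10) and Lemma A2(i), whp the seen weight at that time is at most
$$n^{1-2\delta+o(1)}/\lambda_s.\tag{11}$$
The two random roots are negligible here. Since $N\lambda_0=n^{1-\varepsilon/2}$, the final weight $V$ also obeys (11) with $s=0$. This gives (H1). A dyadic decomposition into $O(\log n)$ ranges gives (H2):
$$w^{2r}\sum_vZ_r(v)^2\le\lambda_0V+\sum_{s\ge0}2\lambda_sT_r(\lambda_s)\le n^{1-\delta}.$$

For (H3), fix $v$ and $s$. Let $y_r$ be the weight of the vertices of the final set $\mathcal D_r(v)$ that are unread at the end of stage $s$. Those already seen at that time weigh at most $\lambda_sw^{-2r}$ in total. The others have individual weights at most $\lambda_s$ and, for $r\ge1$, are children of vertices counted in $y_{r-1}$. Lemma A2(ii) therefore gives, whp for all $v,s,r$,
$$y_0\le\lambda_s,\qquad y_r\le\lambda_sw^{-2r}+\bar d\,y_{r-1}+C\lambda_s\log n.$$
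As $\bar dw^2<1$, we get $w^{2r}y_r\le C\lambda_s\log n$.

Apply this to the descendants read in stage $s-1$, and with $s=0$ to those not read in the preamble. By (11), each of these $O(\log n)$ groups contributes at most $n^{1-2\delta+o(1)}$ to the left side of (H3). Proposition 1 applies. ∎

### 5.4 Proof of Theorem 2(b)

**Parameters.** If $\beta<\frac12$, let $i$ maximize $iq_i^\rho$ and put $j_0=i$. Then $nm_\rho\le Ciq_i^\rho\log n$. If $\beta\ge\frac12$, put $j_0=1$ and let $i$ attain (2), with $i=1$ for a directory.

In each case the right side of (3) at $(j_0,q_i)$ is at most $N^*n^{o(1)}$. For a crawler, so is the search cost $j_0n/(iq_i)$. When $\beta<\frac12$ this follows from $iq_i^2\le Cn$.

By Assumption 1(3), we may suppose $i\ge\log^{14}n$. Among the top $i$ vertices, at least $i/\log^2n$ have weights in one interval $[x,2x]$, with $x\ge q_i/2$. Take $j=\max(j_0/\log^4n,\log^{10}n)$.

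Chernoff bounds show that whp all light vertices have weight at most $\log^4n$, and all vertices outside $R$ of weight at most $\log^2n$ are light. Moreover $\hat q_v\asymp q_v/\log n$ whenever $q_v\ge\log^3n$. The seeds are chosen as follows.

- If $x\le\log^4n$, reset $x=1$ and take random light seeds.
- Otherwise, with a directory, take the seeds in $[x,2x]$.
- Otherwise a crawler takes for $R_0$ a random set of $jn\log^4n/(ix)$ vertices outside $R$. Whp more than $j$ vertices with weights in $[x,2x]$ are adjacent to $R_0$. It keeps $j$ neighbours of $R_0$ with $\hat q_v\asymp x/\log n$, and these have weights $\asymp x$.

In the first two situations $R_0=\emptyset$. Let $\varepsilon'=\varepsilon\beta/2$, and let $r$ be minimal with
$$\tau\theta^{4r}=jx^2(d\theta^2)^{2r}/n\ge n^{2\varepsilon'}.\tag{12}$$
Then $r\asymp\log n$ and $jxd^r\le N^*n^{\varepsilon/2+o(1)}\le n^{1-c}$. In particular $\tau\le n$, so $\theta^r\ge n^{-1/4}$.

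**The first two steps reveal little about the labels.** Let $\mathcal G_0$ record $R$, $R_0$, their labels and the choice of seeds. For every other vertex $v$, let it record $\hat q_v$ and whether $v$ is adjacent to $R_0$. Given $\mathcal G_0$, the remaining labels are independent. Given these labels too, the edges among the remaining vertices keep their original law.

Put $\psi_a=q_v\sum_{u\in R}q_uC_{g_ua}/n$. Chebyshev's inequality gives $\psi_a/\psi_b=1+O(n^{-1/2+o(1)})$ whp. Since $\sum_uq_u^2=O(n)$, expanding the Bernoulli product gives, for $h\le n^{1/2-c}$,
$$\mathbb P(\hat q_v=h\mid g_v=a,\,R,\,g_R)=e^{-\psi_a}\frac{\psi_a^h}{h!}\exp\big(O((q_v+h)^2n^{-1+o(1)})\big).$$
Similarly, the probability of having no neighbour in $R_0$ varies with $a$ by a factor $1+O(q_vn^{-1/2+o(1)})$. That of having one varies by a factor $1+o(1)$. Hence
$$\mathbb P(g_v=a\mid\mathcal G_0)=\begin{cases}c_a(1+O(n^{-1/2+o(1)}))&v\text{ in the pool},\\ c_a(1+o(1))&v\text{ a seed.}\end{cases}\tag{13}$$

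**Growth of the balls.** For a set $G$ of seeds, put $U_G^l(t)=\sum_{v\in G}\sum_{u\in S_v(t)}q_u\varphi_l(g_u)$.

**Lemma 1.** Partition the seeds into groups $G$, each having a single label $a_G$ and weight at least $\log^9n$. Whp under $\mathbb P$, there is a common factor $\pi=d^rn^{o(1)}$ such that, for all groups and all $l\ge1$,
$$U_G^0(r)=(1+o(1))\,\pi\, q(G),\qquad \frac{U_G^l(r)}{U_G^0(r)}=\theta_l^r\varphi_l(a_G)+o(\theta^r).$$

*Proof.* We use induction on $t$. Let $\mathcal H_t$ add to $\mathcal G_0$ the layers up to time $t$, their labels and the current pool. Given $\mathcal H_t$, the pool vertices are independent.

A pool vertex $v$ of label $a$ avoids a union $X$ of these layers with probability
$$\exp\Big(-\frac{q_v}n\sum_{u\in X}q_uC_{g_ua}+O(q_v^2/n)\Big).$$
By the induction hypothesis and $d\theta>1$, the part of the sum that depends on $a$ is $O(\theta^tn^{1-c})$. Together with (13) and $\theta^t\ge n^{-1/4}$, this gives
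$$\mathbb P(v\text{ joins }G,\ g_v=a\mid\mathcal H_t)=c_a\,\frac{q_v\pi_v}n\sum_{l\ge0}\theta_l\varphi_l(a)U_G^l(t)\,\big(1+O(\theta^tn^{-c})\big).$$
Here $\pi_v=1-o(1)$ depends on neither $a$ nor $G$.

Let $d_t=n^{-1}\sum_{v\in\text{pool}}q_v^2\pi_v$. Whp at most $n^{1-c}$ vertices ever leave the pool, so $d_t=d+o(1)$. Bernstein's inequality gives, with probability $1-n^{-5}$ and for all $l\ge0$,
$$U_G^l(t+1)=d_t\theta_lU_G^l(t)+O\Big(\theta^tn^{-c}U^0_G(t)+\log^3n\sqrt{U_G^0(t)}\Big).$$
Since $d\theta^2>1$, the induction gives $U_G^0(t)\ge\theta^{-2t}\log^9n$. The error is therefore $O(\theta^tU_G^0(t)\log^{-3/2}n)$. Summing the relative errors over $O(\log n)$ steps closes the induction, with $\pi=\prod_td_t$. ∎

**The test.** Given the layers and their labels, the edges counted in $\mathbf E$ are independent. Its mean is
$$\bar E_{uv}=\frac1n\sum_{l\ge0}\theta_lU_u^l(r)U_v^l(r),$$
where only the term $l=0$ is present under $\mathbb P_0$.

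Define $\bar{\mathbf D},\bar{\mathbf D}'$ from $\bar{\mathbf E}$. As $\tau\ge n^{c}$, whp they agree with $\mathbf D,\mathbf D'$ entrywise up to a factor $1+o(1)$. The matrix $\bar{\mathbf D}^{-1/2}(\mathbf E-\bar{\mathbf E})\bar{\mathbf D}'^{-1/2}$ is a sum of independent centred matrices, one per pair of vertices. Each has norm at most $b=1/\tau$, and the variance parameter is at most $\nu=1/\tau$. The matrix Bernstein inequality [19] bounds such a sum whp by $O(\sqrt{\nu\log n}+b\log n)$. Hence, under either law,
$$\|\mathbf L-\mathbf D^{-1/2}\bar{\mathbf E}\mathbf D'^{-1/2}\|=O(\sqrt{\log n/\tau}).\tag{14}$$
Under $\mathbb P_0$, $\bar{\mathbf E}$ has rank at most one, so whp no communities are declared.

Under $\mathbb P$, group the seeds by half and by label. By (13), each group has at least $cj$ members. Let $G\subset\mathcal I$ and $G'\subset\mathcal J$ have labels $a$ and $a'$. By Lemma 1, (12) and Chebyshev's inequality, the corresponding block of $\mathbf E$ sums to
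$$\frac{U_G^0U_{G'}^0}n\big[1+\theta^{2r}(T_{aa'}+o(1))\big],\qquad T_{aa'}=\sum_{l\ge1:\,|\theta_l|=\theta}\theta_l\varphi_l(a)\varphi_l(a').$$
Since $\mathbf T\ne0$ and $\mathbf{Tc}=0$, some labels satisfy $T_{aa'}+T_{bb'}\ne T_{ab'}+T_{ba'}$.

Compress $\mathbf L$ to the normalized vectors $\mathbf D^{1/2}\mathbf 1_G$ and $\mathbf D'^{1/2}\mathbf 1_{G'}$ of these four groups. The block sums and the squared norms of these vectors are all $j\tau n^{o(1)}$. So the resulting $2\times2$ matrix has determinant at least $\theta^{2r}n^{-o(1)}$ in absolute value. As $\|\mathbf L\|\le1$, we get $\sigma_2(\mathbf L)\ge\theta^{2r}n^{-o(1)}$. By (12), this exceeds the threshold.

**Cost.** The layers have total weight at most $jxd^rn^{o(1)}$ whp. This follows from Lemma 1 under $\mathbb P$, and from Markov's inequality under $\mathbb P_0$. Apart from random draws, only $R_0$, the layers and their neighbours outside $R$ are read. A first moment bound shows that these neighbours add a factor $n^{o(1)}$ to the weight. Finally, whp every list has length at most $Cq_v\log n$. The algorithm is stopped in the rare event that it exceeds its budget. ∎

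### 5.5 Proof of Theorem 3

If statement 1 fails, then $N^*=n^{1-o(1)}$, and Theorem 2(a) rules out statement 2.

Assume $\beta>\beta_c$. Use the construction of Section 5.4 with $x=n^\alpha$, $i\asymp n^{1-\alpha\gamma}$ and $j=i/\log^4n$, where $\alpha>0$ is small. The search costs $n^{1-\alpha+o(1)}$. By (3) and (12), the balls cost
$$n^{1-\alpha(\gamma-1)(1-\beta_c/\beta)+\varepsilon'/\beta+o(1)},$$
which is polynomially sublinear if we choose $\varepsilon'$ small enough.

**Small trees around $o_1$ and $o_2$.** Before growing the balls, explore $s$ generations from each $o_p$ inside the pool, keeping at most $L$ random children of each vertex. Choose the constant $L$ so that the truncated offspring mean $d_L$ satisfies $d_L\theta^2>1+c$. Choose $s=O(\alpha\log n)$ with $(1+c)^s\ge n^{2\alpha\gamma}$. For small $\alpha$, at most $n^{1/10}$ vertices are explored.

By (13) and Poisson approximation, the exploration couples whp with two independent Galton–Watson trees. Their labels are broadcast with correlation $\theta$, independently of shapes and weights. Let $S_p$ be the last generation of tree $p$. Call its shape *good* if
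$$\theta^{2s}|S_p|\ge n^{\alpha\gamma}\qquad\text{and}\qquad\sum_{u,v\in S_p}\theta^{\operatorname{dist}(u,v)}\le C_1\theta^{2s}|S_p|^2.$$
We have $\mathbb E|S_p|\asymp d_L^s$ and $\mathbb E|S_p|^2=O(d_L^{2s})$. The double sum has mean $O((d_L\theta)^{2s})$. By the Paley–Zygmund and Markov inequalities, shapes are good with probability bounded below, for large $C_1$.

Given a good shape and $g_{o_p}$, the variable $\xi_p=\sum_{v\in S_p}g_v/(\theta^s|S_p|)$ has mean $g_{o_p}$ and second moment at most $C_1$. The weights in $S_p$ are i.i.d. and at most $\log^4n$, so also
$$\sum_{v\in S_p}q_vg_v=\theta^sq(S_p)\,(\xi_p+o_{\mathbb P}(1)).$$
Remove from the pool every vertex met in this exploration. Estimate (13) remains valid.

**Classifying the hubs.** Now grow the balls, and apply Lemma 1 with singleton groups. It gives
$$\mathbf D^{-1/2}\bar{\mathbf E}\mathbf D'^{-1/2}=n^{o(1)}\big(\mathbf{uv}^{\sf T}+\theta^{2r+1}\mathbf u'\mathbf v'^{\sf T}\big).$$
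Here $\mathbf u,\mathbf v$ are unit vectors with entries $\asymp j^{-1/2}$. The vectors $\mathbf u',\mathbf v'$ are obtained by multiplying the entry of each seed $v$ by $g_v+o(1)$.

Both labels have positive proportion in each half. So the second singular value is $\theta^{2r}n^{o(1)}$, and its right singular vector is, up to $o(1)$, proportional to $\mathbf v'-\langle\mathbf v,\mathbf v'\rangle\mathbf v$. By (12), the perturbation (14) is negligible against the singular gaps. The signs of the second right singular vector of $\mathbf L$ thus classify all but $o(j)$ seeds of $\mathcal J$, up to a global sign.

Let $X_+$ and $X_-$ be the unions of the sets $S_v(r)$ in the two estimated classes. Their weighted mean labels are $\pm\theta^r(1+o(1))$, up to that global sign.

**Decision.** Let $E_{p\pm}$ count the edges between $S_p$ and $X_\pm$. None of these pairs has been used so far. On good shapes, (12) gives
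$$\theta^{2r+2s}\,q(S_p)\,q(X_\pm)/n\ge n^{\alpha\gamma/2-o(1)},$$
so the relative fluctuations of the counts are $o_{\mathbb P}(\theta^{r+s})$. Hence
$$\Delta:=\frac1{2\theta^{r+s+1}}\log\frac{E_{1+}E_{2-}}{E_{1-}E_{2+}}=\pm(\xi_1-\xi_2)+o_{\mathbb P}(1).$$

Let $t=1/C_1$. If both shapes are good, answer "same class" with probability $(1+\cos t\Delta)/2$. Otherwise toss a fair coin. Given good shapes, independence and sign symmetry yield
$$\mathbb E[g_{o_1}g_{o_2}\cos t(\xi_1-\xi_2)]=\prod_{p=1,2}\mathbb E[g_{o_p}\sin t\xi_p]\ge(t-C_1t^2/2)^2=t^2/4.$$
The success probability therefore exceeds $\frac12$ by a constant. ∎

## Appendix. Intermediary results

**Lemma A1.** Let $a\ne0$ and $b$ belong to a real Hilbert space, and put $\kappa=\|b\|/\|a\|$. If $Y$ is centred with variance $s^2$ and $k\ge2$, then
$$\mathbb E\,\frac{\|a+Yb\|^k}{(1+4k^2\kappa^2(Y^2+s^2))^{k/2}}\le\|a\|^k.$$

*Proof.* Take $\|a\|=1$, $h=\langle a,b\rangle$ and $y=\kappa|Y|\ge|hY|$. It suffices to bound the integrand by
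$$\frac{1+khY+4k^2y^2}{1+4k^2\kappa^2s^2},$$
which has mean one. If $ky\le1$, use $\|a+Yb\|^k\le e^{khY+ky^2/2}\le1+khY+4k^2y^2$. If $ky>1$, then $(1+y)^2\le1+3k^2y^2\le1+khY+4k^2y^2$. In that case $(1+y)^2/(1+4k^2(y^2+\kappa^2s^2))$ is at most one, so it dominates its own power $k/2$. ∎

**Lemma A2.** Let $e_t$ be the $t$th tested pair, and let $a_t\ge0$ be determined before that test. Put $X=\sum_ta_tA_{e_t}$, with *compensator* $\bar X=\sum_ta_tp_{e_t}$.

(i) $\mathbb P_0(X>y,\ \bar X\le y')\le y'/y$.

(ii) If $a_t\le a$ and $0<\kappa\le1$, then $\mathbb P_0\big(X>(1+\kappa)\bar X+ay/\kappa\big)\le e^{-y}$.

*Proof.* For (i), stop just before the compensator exceeds $y'$ and apply Markov's inequality. For (ii), $\exp(\frac\kappa a(X-(1+\kappa)\bar X))$ is the terminal value of a supermartingale, since $e^z-1\le(1+\kappa)z$ on $[0,\kappa]$. ∎

**Lemma A3.** Fix $\bar d>d$. Whp under $\mathbb P_0$, the following holds for all vertex sets $U$, all $x\ge q_n$ and all $r$. The vertices reachable from $U$ by a path of length at most $r$, whose vertices outside $U$ have weight at most $x$, have total weight at most
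$$C\bar d^{\,r}\big(q(U)+|U|\,x\log n\big).$$

*Proof.* Explore breadth first, and let $G_t$ be the weight of generation $t$. If $sx\le c$ for a small constant $c$, then, given the past,
$$\mathbb E_0e^{sG_{t+1}}\le\exp\Big(\frac{G_t}n\sum_{q_v\le x}q_v(e^{sq_v}-1)\Big)\le e^{\bar dsG_t}.$$
Iterate with $s=c/(x\bar d^{\,t})$. This shows that $G_t>\bar d^{\,t}(q(U)+5c^{-1}|U|x\log n)$ has probability at most $n^{-5|U|}$. Take a union bound over $U$, over $t\le n$ and over the at most $n$ relevant values of $x$. Then sum over $t\le r$. ∎

## References

1. H. Tiomoko Ali, R. Couillet. Spectral community detection in heterogeneous large networks. arXiv preprint, November 2016.
2. B. Karrer, M. Newman. Stochastic blockmodels and community structure in networks. *Phys. Rev. E* 83, 2011.
3. L. Gulikers, M. Lelarge, L. Massoulié. Non-backtracking spectrum of degree-corrected stochastic block models. *ITCS*, 2017.
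4. E. Mossel, J. Neeman, A. Sly. Reconstruction and estimation in the planted partition model. *Probab. Theory Related Fields* 162, 2015.
5. O. Goldreich, D. Ron. On testing expansion in bounded-degree graphs. *ECCC*, 2000.
6. A. Czumaj, P. Peng, C. Sohler. Testing cluster structure of graphs. *STOC*, 2015.
7. A. Chiplunkar, M. Kapralov, S. Khanna, A. Mousavifar, Y. Peres. Testing graph clusterability: algorithms and lower bounds. arXiv:1808.04807.
8. G. Gluch, M. Kapralov, S. Lattanzi, A. Mousavifar, C. Sohler. Spectral clustering oracles in sublinear time. arXiv:2101.05549.
9. M. Kapralov, E. Kochetkova, W. Wrzos-Kaminska. Spectral clustering in birthday paradox time. arXiv:2601.05883.
10. M. Wan, L. Xu. The $\kappa\rho^2=1$ threshold: noise breaks the birthday scale. arXiv:2612.04105.
11. S.-Y. Yun, A. Proutière. Community detection via random and adaptive sampling. *COLT*, 2014.
12. S. Basu, M. Mukherjee, L. Oettershagen, S. Thejaswi. Query-limited community recovery in stochastic block models. arXiv:2606.02055.
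13. M. Brautbar, M. Kearns. Local algorithms for finding interesting individuals in large networks. *ICS*, 2010.
14. H. Kesten, B. Stigum. Additional limit theorems for indecomposable multidimensional Galton–Watson processes. *Ann. Math. Statist.* 37, 1966.
15. T. Qin, K. Rohe. Regularized spectral clustering under the degree-corrected stochastic blockmodel. *NeurIPS*, 2013.
16. A. Sherstov, A. Storozhenko, P. Wu. An optimal separation of randomized and quantum query complexity. *STOC*, 2021.
17. V. de la Peña, M. Klass, T. L. Lai. Self-normalized processes: exponential inequalities, moment bounds and iterated logarithm laws. *Ann. Probab.* 32, 2004.
18. Y. Polyanskiy, Y. Wu. Application of the information-percolation method to reconstruction problems on graphs. *Math. Stat. Learn.* 2, 2019.
19. J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12, 2012.
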